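# Local Fast Rerouting in General Networks: Low Congestion When a Small Fraction of Every Cut Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local fast rerouting restores connectivity through pre-installed rules that see only the failures next to a node. Randomized rules are known to keep the load low on cliques and Clos networks when all traffic has one destination. We treat general undirected networks and arbitrary traffic. An oblivious adversary may fail any set of links that contains at most an $\alpha$ fraction of every cut.

For $\alpha$ up to a small constant times $1/\log n$, any routing of link load $L$ in any connected $n$-node network can be protected with an $O(\log^2 n)$-bit header. With high probability, all flows arrive and the load is $O(L+\log n)$. If the network is $n^{\varepsilon}$-edge-connected and $\alpha\le(\log n)^{-C/\varepsilon}$ for a constant $C$, no header rewriting is needed. Static random rules that match the flow and the in-port then deliver all flows with load $O((\mathrm{OPT}+1)\log n)$, with high probability, where OPT is the failure-free optimum. Finally, in some networks with all-to-all traffic, every local protocol is likely to lose packets or to exceed the optimal load by a factor $\Omega(n^{\Omega(\alpha/\log(1/\alpha))}/\log n)$. Hence, with rewritable headers, the fraction that all networks can tolerate at polylogarithmic overhead is $1/\log n$, up to a factor $O((\log\log n)^2)$.

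## I. Introduction

Recomputing routes after a link failure takes longer than many applications can wait. Networks therefore install failover rules in advance, and a node applies them as soon as one of its own links goes down. The node knows nothing about failures elsewhere. When many links fail, its choice may lead into a dead end, or onto a link that many other nodes have also picked.

Bankhamer, Elsässer and Schmid [1] showed that randomization helps. In a complete graph with all-to-one traffic, random tables keep the load polylogarithmic under a linear number of failures. They left open whether such protocols exist for general topologies. They also asked about larger numbers of random failures, and noted that it is unclear how to choose failover structures for many-to-many traffic.

These questions have a common core: *how much of a network can fail before local rerouting falls far behind global rerouting?* This paper answers it up to a factor $O((\log\log n)^2)$ when headers may be rewritten. For polynomially connected networks, it answers it up to a polylogarithmic factor without any rewriting.

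### A. Model in a Nutshell

The adversary of [1] fails $\alpha n$ links of the clique, which is about an $\alpha$ fraction of its smallest cut. We grant this budget to all cuts at once. A failure set is **$\alpha$-thin** if it contains at most an $\alpha$ fraction of the links of every cut. Examples are:

- any $\alpha k$ links of a $k$-edge-connected network;
- any set that takes at most an $\alpha\Phi$ fraction of each node's links, in a network of conductance $\Phi$;
- with high probability (w.h.p.), independent failures of probability $\alpha/2$ in a $k$-edge-connected network, if $\alpha k$ exceeds a large constant times $\log n$ [16].

A thin set can thus contain $\Theta(\alpha m)$ of the $m$ links. As in [1], the adversary knows the protocol but not its random choices.

### B. The Limits of Known Guarantees

Deterministic rules that match source and destination suffer link load $\Omega(\sqrt\varphi)$ under $\varphi$ failures, even in a clique [3], [4]. The randomized protocols of [1], [2] avoid this bound, but they are built for cliques, complete bipartite graphs and Clos networks.

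For general $k$-edge-connected networks, the standard tools are $k$ disjoint arborescences or paths [5], [6]. Their guarantees cover fewer than $k$ failures in the entire network. A thin set can hit every arborescence many times.

### C. Our Results

Our first protocol, *Nested-Detours*, works in every connected network and protects any primary routing of load $L$. For $\alpha$ up to a small constant times $1/\log n$, it delivers all flows w.h.p. with load $(1+O(\alpha\log n))L+O(\log n)$ (Theorem 1). It uses a label stack of $O(\log^2 n)$ bits. In the worst case, even global rerouting cannot improve the leading factor (Proposition 1).

Our main protocol, *Reserved-Detours*, never writes to the packet. For each flow and in-port, a node stores a short list of out-ports and uses the first intact one. In every $n^\varepsilon$-edge-connected network, it tolerates $\alpha=(\log n)^{-C/\varepsilon}$ with load $O((\mathrm{OPT}+1)\log n)$ w.h.p. (Theorem 2). The rules of a flow do not depend on the other traffic. For such routings, a factor $\Omega(\log n)$ is unavoidable even when nothing fails [22]. To our knowledge, this is the first header-free guarantee for general highly connected networks in which the number of failures may far exceed the connectivity.

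Lastly, we show that constant $\alpha$ is out of reach in general. On certain expanders with all-to-all traffic, every local protocol is likely to lose packets or incur polynomial overhead, whatever its header size (Theorem 3). The overhead is superpolylogarithmic once $\alpha=\omega((\log\log n)^2/\log n)$.

Both protocols match a flow identifier, and we bound link load. The protocols of [1], [2] do not match the source and also bound node load, so our results do not subsume theirs on their topologies.

### D. Further Related Work

Without header rewriting, deterministic rules cannot always deliver a packet whose destination is still reachable [7], even if linearly many disjoint paths survive [8]. Recent work studies when such perfect resilience is possible [9], and how many header bits directed networks need [10]. These results concern delivery rather than load.

Bypassing a failed link through a labeled tunnel is standard in MPLS [11]. Applegate et al. [12] and the R3 system [13] optimize restoration routes by linear programming. R3 treats the traffic of failed links as an additional demand, and we share this view. Our detours come from Räcke's oblivious routing [14]. Indexing fresh randomness by the hop count, and showing that rerouted traffic shrinks geometrically, both follow [1].

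Our second protocol uses the in-port as a substitute for a label, as arborescence routing does [5]. It splits the network into random subgraphs with nearly proportional cuts. This technique is due to Karger [16], and Rao and Zhou [17] applied it to disjoint paths.

Our lower bound builds on an idea of Angel et al. [18]: under independent failures, a target with a tree-like neighborhood is hard to approach. Independent failures at a constant rate are not thin in graphs of constant degree, so we need a dependent distribution and a different counting argument.

The term *thin* comes from work on spanning trees [21]. Bodwin et al. [19] study spanners and expanders under failures that are bounded at each node. Haeupler and Paramonov [20] maintain expander routings under deletions that are reported to the algorithm.

## II. Model

The network is a connected undirected graph $G=(V,E)$ with $n$ nodes and $m$ links of equal capacity. Parallel links are allowed. For $\emptyset\ne S\subsetneq V$, the cut $\delta(S)$ is the set of links with exactly one endpoint in $S$.

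**Definition 1 (Thin Failures).** A set $\mathcal F\subseteq E$ is *$\alpha$-thin* if $|\mathcal F\cap\delta(S)|\le\alpha|\delta(S)|$ for all $S$.

The traffic is a set of unit *flows*. Each has a source, a different destination, and a unique identifier in its header. If there is at most one flow per ordered pair, the two addresses can serve as the identifier. The *load* of a link is the number of times that flows cross it, in either direction. We write $\mathrm{OPT}(H)$ for the smallest maximum load of a fractional routing of the traffic in a graph $H$, and $\mathrm{OPT}=\mathrm{OPT}(G)$. Note that $\mathrm{OPT}\le \mathrm{OPT}(G-\mathcal F)$.

Tables are static, and every rule may depend on which links of its own node have failed. We distinguish three types of protocols.

- **Header-free:** Rules match the flow identifier and the in-port. Packets are not modified.
- **Label stack:** Rules may also read the hop count, and read, push and pop labels.
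- **Local:** The next hop is any function of $G$, the traffic, a shared random string, the packet's flow, and everything the packet has seen so far. It cannot depend on what other packets have seen.

The third type contains the other two. The adversary is *oblivious*: the traffic and $\mathcal F$ are fixed before the tables are drawn.

We assume that $m$ and the number of flows are polynomial in $n$, and that $n$ is large. By w.h.p. we mean probability at least $1-n^{-c}$ for any constant $c$ fixed in advance. Other constants may depend on $c$ and on the polynomial. Logarithms are binary.

## III. Surviving Thin Failures with Nested Detours

Suppose that every flow has a simple primary path, and that each link lies on at most $L$ of these paths. For every pair $q$ of nodes, Lemma 1 below gives a distribution $\mathcal D(q)$ on simple paths between them. The quality of these distributions is a number $\rho=O(\log n)$.

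When the next link $e$ of a packet has failed, the node draws a detour from $\mathcal D(e)$ and pushes its label. At the other endpoint of $e$, the label is popped. Failed links on a detour are treated in the same way, up to a depth $t=\Theta(\log n)$.

```
1: if v is the destination then deliver and return
2: while the path on top of the stack ends at v do pop
3: e ← next link of the top path (of the primary path if the stack is empty)
4: while e has failed do
5:     if the stack holds t labels then drop and return
6:     push a path drawn from D(e);  e ← first link of that path
7: forward over e
```
*Fig. 1. The Nested-Detours protocol at a node $v$.*

The draws in Line 6 are made in advance. Each node stores them in a private table indexed by flow, hop count, stack height and link. All packets of a flow therefore take the same route. No packet reads an entry twice, because the stack only grows between two draws at the same hop count.

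**Theorem 1.** *Let $\mathcal F$ be $\alpha$-thin with $\alpha\rho\le1/4$. Then w.h.p. Nested-Detours delivers all flows, and every link has load at most*
$$(1+5\alpha\rho)\,L+O(\log n).$$

Each distribution has polynomial support, so a label takes $O(\log n)$ bits. The load bound also bounds the hop count by a polynomial. We can thus drop packets beyond that count, and the tables have polynomial size.

If the traffic is known, randomized rounding gives $L=O(\mathrm{OPT}+\log n)$, and the same bound then holds after the failures. In the clique one can take $\rho=2$. There the adversary may fail $n/16$ links at every node, since such a set is $1/8$-thin.

### A. Notation and Conventions

A *pair* is an ordered pair of distinct nodes. A *demand* $x$ assigns nonnegative values to pairs, and $x(S)$ is the total value of the pairs separated by $S$. A value placed on a link counts for the pair of its endpoints. A multiset of pairs is viewed as a demand.

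We use the following Chernoff bound. If $X$ is a sum of independent variables with values in $[0,B]$ and $\mathbb E[X]\le M$, then
$$\Pr[X\ge2M]\le e^{-M/(3B)}.\tag{1}$$
It also holds for negatively associated variables [23].

Räcke's theorem [14] (see also [15]) states the following. For a connected graph $H$ on $V$, one can compute in polynomial time a distribution over trees whose node sets contain $V$. Tree nodes are mapped to nodes of $H$, with each node of $V$ mapped to itself. Each tree edge $a$ is mapped to a path $P_a$ in $H$ between the images of its ends. If $S_a\subseteq V$ is the set of nodes on one side of $a$, then every link $f$ satisfies
$$\mathbb E\Big[\sum_{a:\,f\in P_a}|\delta_H(S_a)|\Big]\le\rho=O(\log n).$$
For parallel links, apply the capacitated version and pick a copy uniformly. In the clique, a star with a random center gives $\rho\le2$.

**Lemma 1.** *There are distributions $\mathcal D_H(q)$ on simple paths in $H$ with the following property. If $\pi_H(q,f)$ is the probability that the path for $q$ contains $f$, then for every demand $x$ and link $f$,*
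$$\sum_q x(q)\,\pi_H(q,f)\le\rho\cdot\max_S\frac{x(S)}{|\delta_H(S)|}.$$
*Reversing a pair reverses its paths.*

*Proof.* Draw a tree, concatenate the paths $P_a$ along the tree path of $q$, and erase loops. Do this for one order of each pair, and reverse the result for the other. The path contains $f$ only if $f\in P_a$ for some $a$ such that $S_a$ separates $q$. The left side is therefore at most $\mathbb E[\sum_{a:f\in P_a}x(S_a)]$, and Räcke's bound gives the claim. ∎

Our proofs use only the probabilities $\pi_H$. By Carathéodory's theorem, we may assume that each distribution has at most $m+1$ paths.

### B. Analysis

Write $\mathcal D=\mathcal D_G$ and $\pi=\pi_G$. Applying Lemma 1 to the failed links gives
$$\sum_{e\in\mathcal F}\pi(e,f)\le\alpha\rho\qquad\text{for every link }f.\tag{2}$$

We describe the routes by a forest of *requests*. There is one request of depth 1 for each flow and each failed link on its primary path. A request of depth $i\le t$ for a link $e$ independently draws a path from $\mathcal D(e)$. It has one child of depth $i+1$ for each failed link on that path. A packet explores its trees in depth-first order, and it is dropped only at a request of depth $t+1$.

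**Lemma 2.** *The expected number of requests of depth $t+1$ is at most $mL(\alpha\rho)^t$.*

*Proof.* Let $x_i(e)$ be the expected number of depth-$i$ requests for $e\in\mathcal F$. Then $x_1(e)\le L$. By (2),
$$x_{i+1}(e')=\sum_{e\in\mathcal F}x_i(e)\pi(e,e')\le\alpha\rho\max_e x_i(e).$$
Iterate and sum over the failed links. ∎

**Lemma 3.** *Let $f$ be an intact link, and let $Y$ be the number of requests whose path contains $f$. Then $\mathbb E[(3/2)^Y]\le e^{2\alpha\rho L}$.*

*Proof.* Consider a depth-$i$ request for $e$. Let $X$ count the paths through $f$ drawn by it and its descendants. Put $b_i(e)=\mathbb E[(3/2)^X]-1$ and $B_i=\sum_{e\in\mathcal F}b_i(e)$. We show $B_i\le2\alpha\rho\le1/2$ by downward induction, starting from $B_{t+1}=0$.

Define $\psi(f)=1/2$, $\psi(e')=b_{i+1}(e')$ for $e'\in\mathcal F$, and $\psi=0$ elsewhere. The values of $\psi$ sum to at most 1. Given the simple path $P$ of the request, the subtrees of its children are independent. Since $e^y\le1+2y$ on $[0,1]$,
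$$\mathbb E[(3/2)^X\mid P]=\prod_{e'\in P}(1+\psi(e'))\le1+2\sum_{e'\in P}\psi(e').$$
Averaging over $P$, summing over $e$ and using (2) yields
$$B_i\le2\sum_{e'}\psi(e')\sum_{e\in\mathcal F}\pi(e,e')\le2\alpha\rho.$$
Each failed link has at most $L$ requests of depth 1, and their trees are independent. Hence $\mathbb E[(3/2)^Y]\le\prod_{e\in\mathcal F}(1+b_1(e))^L\le e^{LB_1}$. ∎

*Proof of Theorem 1.* By Lemma 2, a suitable $t=O(\log n)$ ensures that w.h.p. no packet is dropped. The load of $f$ is at most $L+Y$. As $5\ln(3/2)>2$, Lemma 3 and Markov's inequality give $\Pr[Y\ge5\alpha\rho L+y]\le(2/3)^y$. Take $y=\Theta(\log n)$ and a union bound over the links. ∎

## IV. Eliminating the Header by Reserving Links

The stack tells a packet where to continue after a detour. Suppose instead that all detours a flow might ever need were link-disjoint. The in-port would then reveal the current detour, and with it the whole stack.

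Each level of nesting needs polylogarithmically more links than the previous one. Connectivity $k$ therefore leaves room for about $\log k/\log\log n$ levels, which is enough when $\alpha$ is small. The difficulty is that random detours intersect, and we cannot spend levels on these conflicts. Unlike failures, however, conflicts are known in advance. We bypass them by further detours within the same level, and show that these need no further growth.

**Theorem 2.** *There is a constant $C$ with the following property. Let $G$ be $k$-edge-connected, where $2^{C\sqrt{\log n\log\log n}}\le k\le n$, and let*
$$\alpha=(\log n)^{-C\log n/\log k}.$$
*For all traffic and every $\alpha$-thin $\mathcal F$, the header-free Reserved-Detours protocol w.h.p. delivers all flows with maximum link load*
$$O\big((\mathrm{OPT}+1)\log n\big).$$
*No flow crosses a link twice. The tables are computed in polynomial time, and the entries of a flow do not depend on the other flows.*

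For $k=n^\varepsilon$ we get $\alpha=(\log n)^{-C/\varepsilon}$. This covers, for example, the three-layer Clos networks simulated in [1], whose connectivity is $\Theta(\sqrt n)$. If the connectivity exceeds $n$, use $k=n$.

The factor $\log n$ is necessary for traffic-independent routing in the grid [22], and replacing each link by $k$ parallel links does not change this. As in the *Shared-Permutations* protocol of [1], the tables of different nodes are correlated, so their common seed must be kept secret.

### A. Constructing the Tables

**Classes and pools.** Let $\rho=O(\log n)$, with $\rho\ge1$, be valid in Lemma 1 for all connected graphs on $V$. Set
$$\sigma=4\rho,\qquad\eta=\frac1{4\sigma},\qquad\Gamma=\lceil\log^5n\rceil,\qquad g_i=\Gamma^{i+1}.$$
Let $R=\Theta(\log n)$ be a sufficiently large integer, and let $t$ be the largest integer with $\Gamma^{t+2}\le\sqrt k$. Then
$$K:=R\sum_{i=0}^t g_i\le\sqrt k.$$

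Assign every link independently and uniformly to one of $K$ *classes*, indexed by $\mathbb Z_K$. Let $G_j$ be the spanning subgraph formed by class $j$. All flows use the same classes, and w.h.p. every $G_j$ is connected (Lemma 4). For a link $f$ of class $j$ and a demand $x$, we now write
$$\pi(q,f)=\pi_{G_j}(q,f),\qquad\langle x,f\rangle=\sum_q x(q)\pi(q,f),\qquad w(x)=\max_{f\in E}\langle x,f\rangle.$$
We call $w(x)$ the *weight* of $x$. It is monotone, subadditive and positively homogeneous.

Fix a partition of $\mathbb Z_K$ into sets $\Pi_{i,r}$ of size $g_i$, for $0\le i\le t$ and $1\le r\le R$. Each flow draws a uniform *shift* $z\in\mathbb Z_K$. Its *pool* $(i,r)$ consists of the classes $\Pi_{i,r}+z$.

**Requests.** Each flow independently builds a tree of requests, each of which asks for a path between a pair of nodes. The root asks for a path from the source to the destination, and it is the only member of $Q_{0,1}$. We process the *rounds* $(i,r)$ in lexicographic order.

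1. If $w(Q_{i,r})>\eta g_i$, abort.
2. Each $q\in Q_{i,r}$ independently picks a uniform class $j$ of pool $(i,r)$ and draws a path $P(q)$ from $\mathcal D_{G_j}(q)$.
3. For each link $e$ of $P(q)$, create a child $(q,e)$. It asks for a path between the endpoints of $e$, in the direction in which $P(q)$ crosses $e$.
4. If another path of this round contains $e$, then $(q,e)$ is a *conflict child* and joins $Q_{i,r+1}$. Otherwise $q$ *owns* $e$, and $(q,e)$ is a *backup child* and joins $Q_{i+1,1}$.

We also abort if some $Q_{i,R+1}$ is nonempty. After an abort no further paths are drawn, and the flow is dropped at its source. The requests in $Q_{t+1,1}$ receive no path. Nothing in this construction depends on $\mathcal F$.

**Forwarding.** Pools are disjoint, so a link has at most one owner per flow. This makes the rule in Fig. 2 well defined.

```
1: if v is the destination then deliver and return
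2: q ← the root if the packet starts here, else the owner of the in-port
3: while P(q) ends at v do q ← parent of q
4: e ← the link that leaves v on P(q)
5: while q does not own e, or e has failed do
6:     q ← child (q,e);  if q has no path then drop and return
7:     e ← first link of P(q)
8: forward over e
```
*Fig. 2. The Reserved-Detours protocol at a node $v$.*

All links inspected in Line 5 are incident to $v$, and their order does not depend on $\mathcal F$. Skipping an owned link increases the level $i$. The rule is thus a fixed list of at most $t+1=O(\log n/\log\log n)$ out-ports, of which the first intact one is used.

### B. Analysis

We first check that the classes resemble $G$. We then show that the construction rarely aborts, and finally that the detours actually used die out quickly.

**Splitting the network.** Take $C\ge3$ and put $\beta=2\alpha\sigma$. The bounds on $k$ imply $k^{-1/3}\le\alpha\le(\log n)^{-C}$, and hence $\beta\le\sqrt\alpha\le1/2$. Moreover, $t+1\ge\log k/(2\log\Gamma)-2\ge\log k/(20\log\log n)$. It follows that
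$$\alpha k/K\ge k^{1/6}=\omega(\log n)\qquad\text{and}\qquad\beta^{t+1}\le n^{-C/40}.\tag{3}$$
The next lemma follows from cut counting and is proved in the Appendix.

**Lemma 4.** *W.h.p. every $G_j$ is connected and the following statements hold.*

*(a) The links of one class have weight at most $\sigma$.*

*(b) The failed links of one class have weight at most $\alpha\sigma$.*

*(c) The source-destination pairs of all flows have weight at most $\sigma K\cdot\mathrm{OPT}$.*

*(d) A single pair has weight at most 1, and $\sum_q x(q)\le m\,w(x)$ for every demand $x$.*

From now on we fix classes with these properties.

**Lemma 5.** *Fix a flow, its shift, and the outcome of all rounds before $(i,r)$. Let $A\subseteq Q_{i,r}$, and let $e$ be a link of pool $(i,r)$. In expectation, at most $\langle A,e\rangle/g_i$ requests of $A$ have $e$ on their path, and at most $\eta\langle A,e\rangle/g_i$ have a conflict child for $e$.*

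*Proof.* If the construction aborts before the paths are drawn, both numbers are zero. Otherwise $e\in P(q)$ holds with probability $\pi(q,e)/g_i$. Independently of this event, some other path of the round contains $e$ with probability at most $w(Q_{i,r})/g_i\le\eta$. Sum over $q\in A$. ∎

**Resolving conflicts without growth.** All rounds of a level have pools of equal size. We show that these pools suffice.

**Lemma 6.** *W.h.p. the construction aborts for no flow.*

*Proof.* Fix a flow and its shift. The first round of a level always passes the test in Step 1. Indeed, $w(Q_{0,1})\le1\le\eta g_0$. Further, $Q_{i+1,1}$ contains at most one request for each link of the $Rg_i$ classes of level $i$. By Lemma 4(a) and $\Gamma\ge4\sigma^2R$,
$$w(Q_{i+1,1})\le Rg_i\sigma\le\eta g_{i+1}.$$

Now condition on a history in which round $(i,r)$ passes the test. We bound $w(Q_{i,r+1})$. Let $N_e$ be the number of paths of this round through $e$. It is a sum of independent indicators with mean at most $\eta\le1/2$, so $\Pr[N_e\ge\mu]\le\eta^\mu/\mu!\le2^{-\mu}$. For a large enough integer $\mu=\Theta(\log n)$, w.h.p. all $N_e$ are at most $\mu$.

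Let $h(N)=0$ for $N\le1$ and $h(N)=\min\{N,\mu\}$ otherwise. Fix any link $f\in E$. For each class $j$ of the pool, put
$$Z_j=\sum_{e\in E(G_j)}h(N_e)\,\pi(e,f).$$
If all $N_e\le\mu$, then $\langle Q_{i,r+1},f\rangle=\sum_jZ_j$. Lemma 4(a) gives $0\le Z_j\le\mu\sigma$. Lemma 5 gives $\mathbb E[h(N_e)]\le\eta^2$, and therefore
$$\mathbb E\Big[\sum_jZ_j\Big]\le g_i\sigma\eta^2=\eta g_i/4.$$

Consider the indicators of the events "$q$ picks class $j$ and path $P$". For each $q$ exactly one of them equals 1, and different requests are independent. The indicators are therefore negatively associated. The $Z_j$ are nondecreasing functions of disjoint sets of them, so they are negatively associated too [23]. By (1) with $M=\eta g_i/2$,
$$\Pr\Big[\sum_jZ_j\ge\eta g_i\Big]\le\exp\Big(-\frac{\eta g_i}{6\mu\sigma}\Big)=e^{-\Omega(\log^2n)}.$$
A union bound over links, rounds and flows shows that w.h.p. Step 1 never aborts.

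It remains to consider $Q_{i,R+1}$. Let $x_r$ be the expectation of the demand $Q_{i,r}$. By Lemma 5, $x_{r+1}$ places at most $\eta w(x_r)/g_i$ on each link of the $g_i$ classes of pool $(i,r)$, and nothing elsewhere. Hence $w(x_{r+1})\le\sigma\eta\,w(x_r)=w(x_r)/4$. As $w(x_1)\le\eta g_i\le n$, Lemma 4(d) yields $\mathbb E|Q_{i,R+1}|\le mn\,4^{-R}$. The choice of $R$ and a union bound finish the proof. ∎

**Following the packet.** Call the root *active*. Call a child $(q,e)$ active if $q$ is active and either the child is a conflict child or $e\in\mathcal F$.

**Lemma 7.** *A flow crosses only links owned by its active requests, and each of them at most once. If its construction does not abort and $Q_{t+1,1}$ contains no active request, the flow is delivered.*

*Proof.* Assume there is no abort. Expand a request $q$ by going along $P(q)$. Keep each intact link that $q$ owns, and replace every other link $e$ by the expansion of $(q,e)$. Starting from the root, this expands only active requests, each at most once. Since paths are simple and owners are unique, no link appears twice. The expansion can get stuck only at an active request of $Q_{t+1,1}$. Otherwise it is a walk from the source to the destination.

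Suppose the packet has just crossed a link of this walk. Line 2 of Fig. 2 recovers the request that contributed the link. Line 3 leaves all requests whose expansions are complete. Lines 4 to 7 descend to the next link that is kept. By induction, the packet follows the walk until it meets the destination or the expansion gets stuck. ∎

**From active requests to load.** Fix a value $z$ and a coefficient $y_\ell\ge0$ for each flow $\ell$. Let $A^\ell_{i,r}$ be the demand formed by the active requests of flow $\ell$ in $Q_{i,r}$. Define
$$a_{i,r}=\sum_\ell y_\ell\;\mathbb E\big[A^\ell_{i,r}\;\big|\;\ell\text{ has shift }z\big].$$

**Lemma 8.** *We have $w(a_{i,r})\le4^{1-r}\beta^i\,w(a_{0,1})$ for every round $(i,r)$, and also for $(i,r)=(t+1,1)$.*

*Proof.* Whether a request is active is decided when it is created, so Lemma 5 applies to $A^\ell_{i,r}$. Its bounds are linear in $A$, and flows with the same shift have the same pools. We may therefore average over the earlier rounds and add up with the coefficients $y_\ell$.

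The active conflict children of round $(i,r)$ then place at most $\eta\,w(a_{i,r})/g_i$ on each link of its pool. Lemma 4(a) gives $w(a_{i,r+1})\le w(a_{i,r})/4$.

The active backup children place at most $w(a_{i,r})/g_i$ on each failed link of the pool, and nothing on intact links. Lemma 4(b) gives
$$w(a_{i+1,1})\le\sum_{r=1}^R\alpha\sigma\,w(a_{i,r})\le\tfrac43\alpha\sigma\,w(a_{i,1})\le\beta\,w(a_{i,1}).$$
The claim follows by induction. ∎

*Proof of Theorem 2.* First let $y_\ell=1$ for one flow and $0$ for all others. Then $w(a_{0,1})\le1$. By Lemma 8, Lemma 4(d) and (3), the expected number of its active requests in $Q_{t+1,1}$ is at most $m\,n^{-C/40}$, for every shift. For large $C$, a union bound and Lemmas 6 and 7 show that w.h.p. all flows are delivered.

Next let $y_\ell=1/K$ for all flows, which is the probability of shift $z$. Lemma 4(c) gives $w(a_{0,1})\le\sigma\,\mathrm{OPT}$. Fix a link $f$. If shift $z$ places $f$ in pool $(i,r)$, then by Lemmas 5, 7 and 8 the flows that draw $z$ contribute at most $4^{1-r}\beta^i\sigma\,\mathrm{OPT}/g_i$ to the expected load of $f$. Exactly $g_i$ shifts place $f$ in that pool. The expected load of $f$ is thus at most
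$$\sum_{i,r}4^{1-r}\beta^i\sigma\,\mathrm{OPT}\le3\sigma\,\mathrm{OPT}.$$
Given the classes, the flows are independent, and each crosses $f$ at most once. By (1) and a union bound, w.h.p. all loads are at most $6\sigma\,\mathrm{OPT}+O(\log n)$.

Finally, Step 1 and Lemma 4(d) ensure that a round routes at most $mn$ requests. The construction therefore takes polynomial time. ∎

## V. Ruling Out Larger Fractions

A thin set with a small constant $\alpha$ leaves every cut almost intact. We show that it can nevertheless defeat all local protocols.

**Theorem 3.** *There are constants $c_0,C_0>0$ with the following property. Let $0<\alpha\le1/2$, $N\ge\alpha^{-C_0}$, and let $1\le k\le N$ be an integer. There is a $k$-edge-connected network $G$ on $n\in[N,24N]$ nodes, carrying $k$ flows per ordered pair, such that every local protocol fails on some $\alpha$-thin set $\mathcal F$ in the following sense. With probability at least $3/4$, either a flow is not delivered or some link has load*
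$$\Omega\left(\frac{n^{c_0\alpha/\log(1/\alpha)}}{\log n}\right)\cdot\mathrm{OPT}(G-\mathcal F).$$

For $k=1$ the network is simple. For larger $k$ it has parallel links, so the connectivity assumed in Theorem 2 does not remove the obstacle. If $\alpha=\omega((\log\log n)^2/\log n)$, the factor exceeds every power of $\log n$.

### A. Analysis

**The network.** For distinct primes $p,p'\equiv1\pmod4$ with $p'>p^2$, Lubotzky, Phillips and Sarnak [24] construct a connected simple graph $X$ that is regular of degree $\Delta=p+1$. It has $p'(p'^2-1)$ nodes or half as many, girth at least $2\log_pp'$, and second largest eigenvalue at most $2\sqrt p$.

Every interval $[x,2x]$ with $x\ge7$ contains a prime congruent to 1 modulo 4 [25]. Choose $p$ using $x=\max\{17,4/\alpha\}$, and $p'$ using $x=(3N)^{1/3}$. Then $4/\alpha\le\Delta\le18/\alpha$ and $N\le n\le24N$. For large $C_0$ we also have $p'>p^2$ and $n\ge\Delta^{48}$. The girth is at least $\frac23\log_\Delta n$. The eigenvalue bound gives
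$$|\delta_X(S)|\ge(\Delta-2\sqrt p)\,|S|/2\ge\Delta|S|/4\qquad\text{for }|S|\le n/2.\tag{4}$$

Let $J=\lfloor(\log_\Delta n)/24\rfloor$. Every ball of radius $6J$ induces a tree and has at most $2n^{1/4}\le n/2$ nodes. We obtain $G$ by replacing each edge of $X$ with $k$ parallel links.

**The failures.** Mark each edge of $X$ independently with probability $1/(2\Delta)$. An edge fails, with all its copies, if it is marked and no edge sharing an endpoint with it is marked. Each edge fails with probability
$$\gamma=\frac1{2\Delta}\Big(1-\frac1{2\Delta}\Big)^{2\Delta-2}\ge\frac1{6\Delta}.$$
The failed edges form a matching in $X$. By (4), $\mathcal F$ is always $4/\Delta$-thin, and hence $\alpha$-thin. Moreover, a set $S$ with $|S|\le n/2$ keeps at least $k\Delta|S|/8$ links in its cut and separates at most $2kn|S|$ flows. Lemma 1 applied to $G-\mathcal F$ gives
$$\mathrm{OPT}(G-\mathcal F)=O(n\log n/\Delta).\tag{5}$$

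**Approaching the destination.** The next lemma shows that a packet must enter the ball around its destination many times before it finds a way through.

**Lemma 9.** *Fix the random string of the protocol, and consider a flow whose endpoints have distance greater than $6J$ in $X$. Over the choice of $\mathcal F$, it is delivered within $\tau$ hops with probability at most $\tau(1+\gamma)^{-J}$.*

*Proof.* Consider the packet's walk in $X$, stopped after $\lfloor\tau\rfloor$ hops. Root the ball of radius $6J$ at the destination. The walk starts outside this tree. Call a tree node *climbed* if it is visited and its first visit does not come from its parent. Let $M_i$ be the number of climbed nodes at depth $6i$. Then $M_J\le\tau$, and $M_0=1$ if the flow is delivered. It suffices to prove
$$\mathbb E[M_{i+1}]\ge(1+\gamma)\,\mathbb E[M_i]\qquad(0\le i<J).$$

The *block* of a node $u$ at depth $6i$ consists of $u$ and its descendants within distance 6. Those at distance exactly 6 are its *bottom* nodes. For fixed $i$ the blocks are disjoint. A block can be entered only at a bottom node, or at $u$ from its parent.

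Call the block *opened* if the first of its nodes to be visited is a bottom node $b$. In that case $b$ is climbed. If $u$ is climbed, its block must have been opened. Let $e$ be the edge between the third and fourth ancestors of $b$. Call the opening *wasted* if $e$ has failed.

An opening is wasted with conditional probability $\gamma$. To see this, note that all nodes within distance 2 of an endpoint of $e$ lie in the block. None of them was visited before the opening. The failures seen at a node depend only on the marks of edges incident to it or to its neighbors. The walk up to the opening is therefore determined by the marks of edges that share no endpoint with $e$. The failure of $e$ depends only on the remaining marks. If $W_i$ counts the wasted openings, we obtain $\mathbb E[W_i]\ge\gamma\,\mathbb E[M_i]$.

Suppose now that $u$ is climbed although the opening was wasted. Remove $e$ from the block, and consider the first visit to the part that contains $u$. This visit uses neither $e$ nor the edge from the parent of $u$. It therefore occurs at a bottom node $b'\ne b$ and comes from outside the block. So $b'$ is climbed as well.

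A block thus has at least one climbed bottom node if $u$ is climbed or the opening is wasted, and at least two if both happen. Hence $M_{i+1}\ge M_i+W_i$. Taking expectations completes the proof. ∎

*Proof of Theorem 3.* Let $\tau=(1+\gamma)^J/8$. Since $J\ge(\log_\Delta n)/48$ and $\ln(1+\gamma)\ge1/(12\Delta)$, we have
$$8\tau\ge n^{1/(576\,\Delta\ln\Delta)}\ge n^{c_0\alpha/\log(1/\alpha)}$$
for a suitable $c_0>0$.

At least $kn^2/2$ flows have endpoints at distance greater than $6J$. By Lemma 9, the expected fraction of them delivered within $\tau$ hops is at most $1/8$. By Markov's inequality, this fraction is at most $1/2$ with probability at least $3/4$. By averaging, the same holds for some fixed $\mathcal F$, over the randomness of the protocol alone.

Suppose that this event occurs and that all flows are delivered. Then they make at least $kn^2\tau/4$ hops on $k\Delta n/2$ links. Some link has load at least $n\tau/(2\Delta)$. Comparing with (5) proves the theorem. ∎

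The same graphs show that the leading factor in Theorem 1 is optimal.

**Proposition 1.** *For every $0<\alpha\le1/2$, every integer $L\ge1$ and infinitely many $n$, there are a network, a primary routing of load $L$ and an $\alpha$-thin set $\mathcal F$ with $\mathrm{OPT}(G-\mathcal F)\ge(1+\Omega(\alpha\log n))L$.*

*Proof.* Take $X$ with $p=17$, and replace each edge by $\kappa=\lceil1/\alpha\rceil$ links. Every node has at least $n/2$ nodes at distance greater than $6J$, and $n$ is even. By Dirac's theorem there is a perfect matching of such distant pairs. Add it as a set $\mathcal F$ of single links, which is $\alpha$-thin by (4).

Send $L$ flows directly over every link. After $\mathcal F$ fails, any routing makes at least $L(\kappa\Delta+6J)n/2$ hops on $\kappa\Delta n/2$ links. Its load is at least $(1+6J/(\kappa\Delta))L=(1+\Omega(\alpha\log n))L$. ∎

## VI. Conclusion and Future Work

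Against an oblivious adversary, local rerouting keeps up with global rerouting in every connected network while a small multiple of a $1/\log n$ fraction of each cut fails. In some networks it falls far behind at a slightly larger fraction. In polynomially connected networks, an inverse polylogarithmic fraction can be handled by static port lists that never modify a packet.

Three questions remain. First, Theorem 2 needs superpolylogarithmic connectivity and entries for each flow, and we do not know whether either is necessary. Second, Theorem 3 uses many destinations. It does not exclude that all-to-one traffic tolerates a constant fraction of every cut in all networks. Third, a factor $(\log\log n)^2$ separates the thresholds in Theorems 1 and 3. Our study is purely analytical, and we have not optimized the constants.

## Appendix

*Proof of Lemma 4.* Fix a class $j$ and a cut $\delta(S)$ with $s$ links. By Chernoff bounds,
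$$\frac{s}{2K}\le|\delta_{G_j}(S)|\le\frac{3s}{2K}\qquad\text{and}\qquad|\mathcal F\cap\delta_{G_j}(S)|\le\frac{2\alpha s}{K}\tag{6}$$
hold except with probability $2e^{-s/(12K)}+e^{-\alpha s/(3K)}\le3e^{-\alpha s/(12K)}$. Here we use that $\mathcal F$ is fixed before the classes are drawn.

Let $\lambda\ge k$ be the size of a minimum cut. For every integer $b\ge1$ there are $O(n^{2b})$ cuts of size at most $b\lambda$ [16]. Group the cuts by $b=\lfloor s/\lambda\rfloor$. By (3), the probability that (6) fails for some class and cut is at most
$$O(K)\sum_{b\ge1}n^{2(b+1)}e^{-b\alpha k/(12K)}=n^{-\omega(1)}.$$

Assume that (6) holds throughout. Then every class is connected, and we can apply Lemma 1 to each $G_j$. The ratio $x(S)/|\delta_{G_j}(S)|$ is at most 3 for the links of any one class, and at most $4\alpha$ for the failed links of any one class. This gives (a) and (b). A cut with $s$ links separates at most $s\cdot\mathrm{OPT}$ flows, so the ratio for the traffic is at most $2K\cdot\mathrm{OPT}$. This gives (c).

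For (d), note that $\pi(q,f)\le1$. Every path has at least one link, so $\sum_f\pi(q,f)\ge1$. Hence $\sum_qx(q)\le\sum_f\langle x,f\rangle\le m\,w(x)$. ∎
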